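# The Limits of Linear Speedup with Locally Similar Collaborators

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias correction lets one user exploit the stochastic gradients of $N$ collaborators whose Hessians are everywhere close to its own. We ask how much of the speedup survives when the set of similar collaborators depends on the position in parameter space. We assume that on each ball of radius $r$, all but a fraction $\gamma$ of the collaborators are similar, and we determine the minimax cost of finding an $\varepsilon$-stationary point up to logarithmic factors. Our main result is a lower bound for all randomized algorithms. Even if 99% of the collaborators have exactly the user's Hessian at every point, the speedup can be only polylogarithmic, and no adaptive weighting does essentially better than uniform weights. For larger radii, locality costs $\gamma F\sigma_0\sigma_c/(r\varepsilon^3)$ rounds, where $F$ is the initial gap and $\sigma_0,\sigma_c$ are the noise levels of the user and of one collaborator. Adding collaborators changes this cost only through logarithms. A new method, *relayed bias correction*, attains it.

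## 1 Introduction

In personalized collaborative learning, user $0$ minimizes its objective $f_0$ with the help of stochastic gradients of related objectives $f_1,\dots,f_N$. Chayti et al. (2021) formalized this problem and showed that the collaborators' bias can be estimated and subtracted. Their bias correction method has a linear speedup in $N$ when $\|\nabla^2f_k(x)-\nabla^2f_0(x)\|\le\delta$ for all $k$ and all $x$, with $\delta$ small enough.

This asks each collaborator to be useful on the whole space. Chayti et al. list their global measure of similarity as a limitation, and suggest that weights which change during training could improve their algorithms. The suggestion is natural. If most collaborators are similar near every point, one might hope to follow that majority and keep the linear speedup.

We determine how far this idea can go. The answer depends on the distance over which a collaborator stays similar. Below a critical radius, selecting collaborators gains at most logarithmic factors over averaging them. Above it selection helps, but a cost remains that does not fall polynomially with $N$.

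**Contributions.**

- A lower bound for all randomized algorithms under local Hessian similarity (Theorem 4.1). In the main construction, most collaborators equal the target plus an affine function on every small ball. Yet a bounded number of informative samples from each of them reveals nothing about the next descent direction.
- An algorithm that matches this bound up to logarithms (Theorem 5.1). When all users have the same noise level, the bounds match for every $\gamma<1$ and every radius.
- The optimal speedup, and the optimal rate when pointwise similarity is combined with Lipschitz Hessians (Corollaries 5.2 and 5.3).

## 2 Related Work

**Hessian similarity.** Chayti et al. (2021, Corollary 5.3) obtain a linear speedup over $T$ rounds when $\delta^2=o(T^{-1/2})$. Chayti and Karimireddy (2024) give a sharper upper bound, in which dissimilarity costs $O(\delta F\sigma^2/\varepsilon^4)$ target gradients. Both works assume global similarity. In our setting they apply to the average collaborator, with $\delta+2\gamma L$ in place of $\delta$. We show that this substitution is optimal for small radii and improve on it for larger ones. Recent lower bounds under Hessian similarity concern the federated objective (Tovmasyan et al., 2026; Wang, 2026).

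**Personalization.** Even et al. (2022) prove matching bounds for convex objectives with known global discrepancies. Zhang and Azizan (2025) and Labbi et al. (2026) obtain speedups that adapt to heterogeneity in linear problems. Philippenko et al. (2025) analyze time-varying weights based on gradient similarity. We know of no earlier minimax result in which the Hessian-similar set varies with the point.

**Robust aggregation.** Allen-Zhu et al. (2021) discard workers that stray from a median. Dorfman et al. (2024) apply multilevel Monte Carlo (Giles, 2015) after robust aggregation, to handle workers that switch roles over time. Our algorithm borrows both ideas, as well as the periodic refresh of SPIDER (Fang et al., 2018). The models differ: our collaborators are fixed smooth functions with honest oracles, but even the similar ones have unknown biases.

**Lower bound techniques.** Chains with hidden directions and soft projections come from Carmon et al. (2020). Oracles that rarely reveal the next direction come from Arjevani et al. (2023). Matching logarithmically many moments is the standard way to hide a mean among shifted outliers (Carpentier et al., 2021). Our task is to realize such a matching by smooth functions, on all balls at once and against adaptive queries.

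## 3 Setup and Assumptions

### 3.1 Collaborative Stochastic Optimization

Users $0,\dots,N$ hold $C^2$ functions $f_k:\mathbb R^d\to\mathbb R$. In one *round*, the algorithm chooses a point for each user and receives one stochastic gradient from each. The oracles use independent randomness across users and rounds. The lower bound allows different points for different users, while our algorithm uses a shared point.

Let $T^\star$ be the least $T$ for which some randomized $T$-round algorithm returns $\hat x$ with $\|\nabla f_0(\hat x)\|\le\varepsilon$, with probability at least $2/3$, on every instance in every dimension that satisfies the assumptions below.

### 3.2 Assumptions

*A1 (Smoothness).* $\|\nabla^2f_k\|\le L$ for all $k$, and $f_0(0)-\inf f_0\le F$.

*A2 (Bounded variance).* The oracles are unbiased. The variance is at most $\sigma_0^2$ for user $0$ and at most $\sigma_c^2$ for each collaborator.

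*A3 (Local Hessian similarity).* For every closed ball $\mathcal B$ of radius $r\ge0$,
$$\#\Big\{k\ge1:\ \sup_{x\in\mathcal B}\|\nabla^2f_k(x)-\nabla^2f_0(x)\|>\delta\Big\}\le\gamma N .$$

For $\gamma=0$, A3 is the assumption of Chayti et al. For $r=0$, it is a pointwise condition.

**Notation.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants that may change between lines. We take $\gamma N\in\{0,\dots,N-1\}$ and write $n=(1-\gamma)N$. Throughout, $\delta\le2L$, $\varepsilon\le\sigma_c\le\sigma_0$ and $\varepsilon^2\le cLF$. With $1/0=\infty$, define
$$\Lambda=\ln\frac{2NLF\sigma_0^2}{\varepsilon^4},\qquad \delta_{\rm eff}=\delta+\gamma\min\Big\{L,\frac{\varepsilon\sigma_c}{r\sigma_0}\Big\},$$
$$\mathcal T=\frac{LF+\sigma_0^2}{\varepsilon^2}+\frac{LF\sigma_c^2}{n\varepsilon^4}+\frac{\delta_{\rm eff}F\sigma_0^2}{\varepsilon^4}.$$

## 4 The Cost of Local Similarity

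**Theorem 4.1 (Lower bound).** *Suppose that $\sigma_c=\sigma_0$, or $\gamma=0$, or $\gamma N\ge C\Lambda^5$. Under A1–A3,*
$$T^\star\ge c\,\Lambda^{-11}\,\mathcal T .$$

The terms other than the $\gamma$ part of $\delta_{\rm eff}$ follow from familiar arguments. The new term is
$$\gamma\min\Big\{\frac{LF\sigma_0^2}{\varepsilon^4},\ \frac{F\sigma_0\sigma_c}{r\varepsilon^3}\Big\}.\tag{1}$$

**Discussion.**

- **Adaptive weights do not help at small radii.** If $r\le\varepsilon\sigma_c/(L\sigma_0)$, then $\delta_{\rm eff}=\delta+\gamma L$. Up to a factor of two, this is the dissimilarity bound of the plain average.
- **More collaborators cannot replace more data.** Multiplying every collaborator's batch size by $b$ divides the second entry of (1) by $\sqrt b$. Multiplying $N$ by $b$ leaves it unchanged.
- **Small gradient bias does not help.** All the hard instances satisfy $\|\nabla f_k-\nabla f_0\|\le C\varepsilon$ everywhere. With $c\varepsilon$ in place of $C\varepsilon$, weighted gradient averaging already has a linear speedup (Chayti et al., 2021, Theorem 4.1).

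**Idea of the construction.** The target is a chain whose links hide signs. The part carrying a sign $s$ is an average $\frac sM\sum_mP_m$ of smoothed piecewise affine functions, which bend in different places. A collaborator holds $\frac sM\sum_m\xi_mP_m$ instead, where $\xi$ is a random permutation of a fixed vector.

Almost all entries of $\xi$ equal $1$, so the collaborator has exactly the target's Hessian in most places. The remaining entries are chosen so that $\xi$ and $-\xi$ have the same low-order moments. This hides $s$ until some single collaborator has given many informative samples.

## 5 Relayed Bias Correction

### 5.1 The Algorithm

Most collaborators stay similar along any path of length about $r/\gamma$. We therefore work in epochs of that length and recalibrate the collaborators at the start of each. Two further devices are needed. A *relay* carries the estimate of $\nabla f_0$ between epochs without using the noisier user $0$. Random *audits* remove collaborators that stop being similar during an epoch.

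**Medians and probes.** For a list of vectors, Med returns the member that is the center of the smallest ball containing more than half of the list (see Hsu and Sabato, 2016). A *probe* at $x$ with accuracy $\alpha$ returns, for every $k$, the Med $\hat g_k(x,\alpha)$ of $\lceil C\Lambda\rceil$ fresh minibatch means of size $\lceil36\sigma_c^2/\alpha^2\rceil$.

**Parameters.** Put $u=\varepsilon/1500$ and
$$R=\min\Big\{\frac r{4\gamma},\frac u\delta,\frac Fu\Big\},\quad E=\Big\lceil\frac F{uR}\Big\rceil,\quad Q=\Big\lceil\frac{LR}u\Big\rceil,\quad \eta=\frac RQ,\quad\mu=\frac Q{4\ln(2N)}.$$
Let $J=4^\nu$ be the largest power of $4$ not exceeding $\min\{\sigma_0/\sigma_c,\,u/(\delta R)\}$.

**Relay.** For points $a^-,a$ and $0\le l\le\nu$, put $\alpha_l=2^{-l}u/\sqrt J$ and
$$Y_l=\operatorname{Med}_{k\ge1}\big(\hat g_k(a,\alpha_l)-\hat g_k(a^-,\alpha_l)\big).$$
Then $\mathrm{Relay}(a^-,a)$ is the mean of $\nu+1$ independent copies of
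$$Y_0+\sum_{l=1}^\nu4^l\beta_l\,(Y_l-Y'_{l-1}).\tag{2}$$
Here $\beta_l\sim\mathrm{Bernoulli}(4^{-l})$, $Y_l'$ is a copy of $Y_l$, and all these variables are independent. A summand is computed only if $\beta_l=1$.

> **Algorithm 1: Relayed bias correction.** Start at $x=0$. For epochs $e=0,\dots,E-1$:
>
> 1. Set the anchor $a=x$, and let $a^-$ be the previous anchor. If $J$ divides $e$, let $v$ be the mean of $\lceil\sigma_0^2/u^2\rceil$ gradients of user $0$ at $a$. Otherwise add $\mathrm{Relay}(a^-,a)$ to $v$.
> 2. Set $c_k=\hat g_k(a,u)$ for all $k$, and $S=\{1,\dots,N\}$.
> 3. Repeat $Q$ times:
>    - *Audit.* Draw $U$ uniformly from $[0,1]$. Put $\alpha=u\max\{1,\sqrt{\mu U}\}$ and $d_k=\hat g_k(x,\alpha)-c_k$. Let $d_*=\operatorname{Med}_{k\ge1}d_k$ if $\gamma<1/2$, and $d_*=d_0$ otherwise. Delete from $S$ every $k$ with $\|d_k-d_*\|>12\alpha$.
>    - *Step.* Let $\bar g_k$ be the mean of $\lceil\sigma_c^2/(nu^2)\rceil$ fresh gradients at $x$. Put $g=v+\frac1{|S|}\sum_{k\in S}(\bar g_k-c_k)$ and move to $x-\eta g/\|g\|$. Stay in place if $S=\emptyset$ or $g=0$.
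>
> Return a uniformly random one of the $EQ$ points at which a step was computed.

If $\gamma=0$ or $r\le\varepsilon\sigma_c/(L\sigma_0)$, we use the *averaging variant*. It has no audits, $J=1$ and $R=\min\{u/(\delta+2\gamma L),F/u\}$.

### 5.2 Guarantees

**Theorem 5.1 (Upper bound).** *Suppose that $\sigma_c=\sigma_0$ or $\gamma<1/2$. Under A1–A3, Algorithm 1 gives*
$$T^\star\le C\Lambda^3\,\mathcal T .$$

**Origin of the product $\sigma_0\sigma_c$.** Up to logarithms, refreshing $v$ every $J$ epochs costs $\sigma_0^2/(J\varepsilon^2)$ rounds per epoch. Relays accurate enough to be chained $J$ times cost $J\sigma_c^2/\varepsilon^2$ each. The two costs balance at $J=\sigma_0/\sigma_c$.

Training alone takes $\Theta(LF\sigma_0^2/\varepsilon^4)$ rounds (Arjevani et al., 2023). Dividing this by $\mathcal T$ gives the following.

**Corollary 5.2 (Optimal speedup).** *Let $\sigma_c=\sigma_0$ and $\varepsilon^2\le\min\{\sigma_0^2,LF\}/N$. Up to powers of $\Lambda$, the best speedup over training alone is*
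$$\min\Big\{n,\ \frac L\delta,\ \frac1\gamma\max\Big\{1,\frac{rL}\varepsilon\Big\}\Big\}.$$

For fixed $\gamma\in(0,1)$, a linear speedup therefore needs $r\gtrsim N\varepsilon/L$, up to logarithms. The radius of similarity must grow linearly with the number of collaborators.

The obstruction persists when the Hessians cannot change abruptly.

**Corollary 5.3 (Lipschitz Hessians).** *Let $\delta=r=0$, $\gamma=1/4$ and $N\ge C\Lambda^5$. Assume also that every $\nabla^2(f_k-f_0)$ is $L_2$-Lipschitz, with $L_2>0$. Up to powers of $\Lambda$, the minimax number of rounds is*
$$\frac{LF+\sigma_0^2}{\varepsilon^2}+\frac{LF\sigma_c^2}{N\varepsilon^4}+\min\Big\{\frac{LF\sigma_0^2}{\varepsilon^4},\ \frac{F\sqrt{L_2}\,\sigma_0^{3/2}\sigma_c^{1/2}}{\varepsilon^{7/2}}\Big\}.$$

## 6 Limitations and Extensions

**Remaining gaps.** We have not optimized the powers of $\Lambda$. For $\sigma_c<\sigma_0$, our bounds match when $\gamma=0$ or $C\Lambda^5/N\le\gamma<1/2$. Other values of $\gamma$ remain open in that case, as do noise levels outside $\varepsilon\le\sigma_c\le\sigma_0$.

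**Oracle model.** The lower bound uses high dimension and general bounded-variance oracles. It does not cover function values or the reuse of one sample at several points.

**Tuning.** Algorithm 1 uses the problem parameters, though not the identities of the similar collaborators. Its purpose is to show that the lower bound is tight, and we have not tested it empirically.

## 7 Conclusion

Local Hessian similarity is worth as much as global similarity with parameter $\delta+\gamma\min\{L,\varepsilon\sigma_c/(r\sigma_0)\}$, up to logarithms. Time-varying weights improve on uniform bias correction only when collaborators stay similar over a long enough distance.

## A Missing Proofs

Sections A.1–A.4 prove the lower bound. Sections A.5 and A.6 prove the remaining results. Auxiliary symbols in the lower bound are unrelated to those of Algorithm 1.

### A.1 A chain with a clock

We need a chain in which only boundedly many links are hidden at any point. A clock coordinate $t$ selects them. Fix smooth functions as follows.

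- $\Theta$ is nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.
- $\phi$ is nondecreasing with values in $[0,5]$, has compactly supported derivative, and equals $z+2$ on $[-1,2]$.

Put $\omega(t)=\Theta(t+1)-\Theta(t)\ge0$ and $\Omega(t)=\int_{-\infty}^t\omega\in[0,1]$. The function $\omega$ vanishes outside $(-1,1)$. By telescoping, $\sum_{j\ge1}\omega(t-j)=\Theta(t)$ and $\sum_{j\in\mathbb Z}\omega(t-j)=1$.

For $z\in\mathbb R^K$, write $\psi_j=\Theta(z_j-1)$, with $\psi_j=1$ for $j\le0$ and $\psi_j=0$ for $j>K$. Let $B=4+200\|\chi'\|_\infty$ and
$$V(t,z)=B\int_0^t(2\Theta-1)-\sum_{j=1}^K\Big[2B\,\Omega(t-j)\psi_j+\big(16\psi_{j+1}+4\chi(t-j)\psi_{j-1}\big)\phi(z_j)\Big].$$
The force $a_j=-\partial_{z_j}V$ is a sum of boundedly many nonnegative bounded terms. So, for a universal constant $A$,
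$$0\le\big(16\psi_{j+1}+4\chi(t-j)\psi_{j-1}\big)\phi'(z_j)\le a_j\le A.\tag{3}$$

Define $\rho:\mathbb R^W\to\mathbb R^W$ by $\rho(y)=y\,\vartheta(\|y\|)/\|y\|$. Here $\vartheta$ is smooth, $0\le\vartheta'\le1$, and $\vartheta$ is the identity on $[0,A+2]$ and constant beyond $A+3$. The map $\rho$ is $1$-Lipschitz. Its norm and its second derivative are bounded independently of $W$.

Given $s_1,\dots,s_K\in\{\pm W^{-1/2}\}^W$, define for $x=(t,y_1,\dots,y_K)\in\mathbb R^{1+KW}$
$$z_j=\langle s_j,\rho(y_j)\rangle,\qquad\Phi(x)=\tfrac12\sum_j\|y_j\|^2+V(t,z).$$

**Lemma A.1.** *We have $\|\nabla^2\Phi\|\le C$ and $\Phi(0)-\inf\Phi\le CK$. If $z_K\le1$, then $\|\nabla\Phi(x)\|>1$.*

*Proof.* The Hessian of $V$ has bounded entries. Its $z$-block is tridiagonal, and its $t$-row has boundedly many nonzero entries. Hence its norm is at most $C$. Each $z_j$ depends on its own block and has bounded first and second derivatives, so (3) and the chain rule bound $\nabla^2\Phi$. Also $\Phi(0)\le0$ and $\Phi\ge-B-(2B+100)K$.

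Suppose that $z_K\le1$ and $\|\nabla\Phi(x)\|\le1$. Since $\nabla_{y_j}\Phi=y_j-a_jD\rho(y_j)^\top s_j$, we have $\|y_j\|\le A+1$. So $\rho$ is the identity near $y_j$, and $|z_j-a_j|\le1$. In particular $z_j\ge-1$.

If $1\le j\le K$ and $\psi_j<1$, then $z_j<2$. Thus $\phi'(z_j)=1$ and $a_j<3$, and (3) gives
$$16\psi_{j+1}+4\chi(t-j)\psi_{j-1}<3.\tag{4}$$
Let $j_*\le K$ be the first index with $\psi_{j_*}<1$. By (4) and induction, $\psi_j<1/4$ for all $j>j_*$. Since $\psi_{j_*-1}=1$, (4) also gives $|t-j_*|>1$. Now
$$\partial_t\Phi=B\sum_{j\in\mathbb Z}\omega(t-j)(1-2\psi_j)-4\sum_{j=1}^K\chi'(t-j)\psi_{j-1}\phi(z_j).$$
The first term equals $-B$ if $t<j_*-1$, and is at least $B/2$ if $t>j_*+1$. The second is at most $100\|\chi'\|_\infty$ in absolute value. Hence $|\partial_t\Phi|\ge2$, a contradiction. ∎

We split $\Phi=G+h$, where
$$h=-4\sum_{j=1}^K\chi(t-j)\psi_{j-1}z_j=\sum_{j,i}s_{ji}H_{ji},\qquad H_{ji}=-4\chi(t-j)\psi_{j-1}\rho_i(y_j).$$
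The functions $h$ and $H_{ji}$ have first and second derivatives bounded by $C$. Each $H_{ji}$ depends on at most $D=2W+1$ coordinates, and on no sign vector other than $s_{j-1}$. We call the terms with index $j$ *stage $j$*.

### A.2 Two tools

**Lemma A.2 (Approximants that bend in different places).** *Let $H:\mathbb R^D\to\mathbb R$ satisfy $\|\nabla^2H\|\le C$. Let $\ell>0$, $M\in\mathbb N$ and $w=\ell/(10M)$. There are smooth functions $P_1,\dots,P_M$ such that:*

*(a) $\|\nabla P_m-\nabla H\|\le CD\ell$, $\|\nabla^2P_m\|\le CD^2M$ and $\|\nabla^3P_m\|\le CD^3M^2/\ell$;*

*(b) $P_m(x)$ is a weighted average of values of $H$ within distance $2\ell\sqrt D$ of $x$;*

*(c) on each ball of radius $w$, all but at most $D^3$ of the $P_m$ are affine.*

*Proof.* With $x_0:=0$, consider the hyperplanes
$$x_a-x_b\in\ell\mathbb Z+(a-b)m\ell/M,\qquad0\le b<a\le D.$$
They form a translate of the Freudenthal–Kuhn triangulation. Each simplex lies in a cube of side $\ell$ and has an edge parallel to every axis. Let $I_m$ be the piecewise affine interpolant of $H$. Put $P_m=I_m*\varphi$, where $\varphi$ is a product of $D$ copies of a fixed smooth density rescaled to $[-w,w]$. This gives (b).

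On a simplex, $\partial_aI_m$ is a difference quotient of $H$ along an edge, so it equals $\partial_aH$ somewhere in the cube. Hence $\|\nabla I_m(x-y)-\nabla H(x)\|\le CD\ell$ for almost every $y\in[-w,w]^D$. This proves the first bound in (a). For $l=1,2$, we have $\int\nabla^l\varphi=0$ and $\int\|\nabla^l\varphi\|\le C(D/w)^l$. Thus $\|\nabla^{l+1}P_m\|\le CD\ell(D/w)^l$, which proves the other two.

For (c), take the cube of half-side $2w$ around the center of the ball. On it, $x_a-x_b$ ranges over an interval of length at most $8w<\ell/M$. This interval contains at most one multiple of $\ell/M$. So an $(a,b)$-hyperplane of triangulation $m$ meets the cube only if $(a-b)m$ has one prescribed residue modulo $M$. At most $D$ values of $m$ qualify, and there are at most $D^2$ pairs $(a,b)$. For all other $m$, $I_m$ is affine on the cube, so $P_m$ is affine on the ball. ∎

The next lemma is a real-valued relative of the Prouhet–Tarry–Escott problem on equal power sums.

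**Lemma A.3 (A mask).** *For integers $M>W\ge1$, there is $\xi\in\mathbb R^M$ with $M-W$ entries equal to $1$ and the others bounded in absolute value by $3MW^2$, such that the following holds. If $\xi^\pi$ is a uniformly random permutation of $\xi$, then*
$$\mathbb E\,\Pi(\xi^\pi)=\mathbb E\,\Pi(-\xi^\pi)$$
*for every polynomial $\Pi$ of degree at most $W$. In particular, $\sum_m\xi_m=0$.*

*Proof.* Let $q=M-W$ and $\beta=1/(3MW^2)$, and let $T_W$ be the Chebyshev polynomial. Let $U$ be the quotient in the division of $x^qT_W(x)$ by $(x-\beta)^q$. Expanding $(1-\beta/x)^{-q}$ at infinity gives
$$U=\sum_{l=0}^W\binom{q+l-1}l\beta^l\,\mathsf S^lT_W,\qquad(\mathsf Sg)(x)=\frac{g(x)-g(0)}x.$$
For polynomials of degree at most $W$, Markov's inequality gives $\|\mathsf Sg\|_\infty\le\|g'\|_\infty\le W^2\|g\|_\infty$ on $[-1,1]$. The binomial coefficient is at most $q^l$. Therefore $|U-T_W|\le\sum_{l\ge1}3^{-l}=1/2$ on $[-1,1]$. Since $T_W$ alternates between $\pm1$ at $W+1$ points, $U$ has $W$ roots in $(-1,1)$.

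The polynomials $(x-\beta)^qU$ and $x^qT_W$ have degree $M$ and share their $W+1$ leading coefficients. By Newton's identities, their roots have the same first $W$ power sums. The roots of $x^qT_W$ are symmetric about zero, so the odd ones among these power sums vanish.

Let $\xi$ list the roots of $(x-\beta)^qU$, divided by $\beta$. Then $\xi$ and $-\xi$ have the same first $W$ power sums. Finally, $\mathbb E\,\Pi(\xi^\pi)$ is a symmetric polynomial in $\xi$ of degree at most $W$, hence a function of these power sums. ∎

### A.3 The hard instances

Draw all signs $s_{ji}$ independently and uniformly. User $k$ holds $\hat f_k=G+h_k$. We use three families.

- **(I)** $h_k=h$ for $0\le k\le n$, and $h_k=0$ otherwise.
- **(II)** $h_0=h$, and $h_k=0$ for $k\ge1$.
- **(III)** Put $M=\lceil2000W^5/\gamma\rceil$ and $\ell=c_1W^{-6}\sigma_c/\sigma_0$, with $c_1$ a small constant. Let $P_{jim}$ be the approximants of $H_{ji}$ from Lemma A.2, taken in the coordinates on which it depends. Let $\xi^{kji}$ be independent random permutations of the mask. Set
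$$h_0=\frac1M\sum_{j,i,m}s_{ji}P_{jim},\qquad h_k=\frac1M\sum_{j,i,m}s_{ji}\,\xi^{kji}_mP_{jim}\quad(k\ge1).$$

**Bounds for family (III).** We may assume $2\ell\sqrt D\le1/4$. Near any point, only the at most six stages with $|t-j|<3$ then contribute. We also have $\sum_i|s_{ji}|=\sqrt W$ and $\frac1M\sum_m|\xi_m|\le4W^3$. For small $c_1$, Lemma A.2 gives
$$|h_0-h|\le C,\qquad\|\nabla h_0-\nabla h\|\le\tfrac12,\tag{5}$$
$$\|\nabla^2h_k\|\le CW^6M,\qquad\|\nabla^3h_k\|\le CW^7M^2/\ell\qquad(k\ge0).\tag{6}$$
Since $\sum_m\xi_m=0$, we may subtract $\nabla H_{ji}$ from each $\nabla P_{jim}$ in the formula for $\nabla h_k$. This gives
$$\|\nabla h_k\|\le b:=CW^5\ell\qquad(k\ge1).\tag{7}$$
The same bound holds if some stages are dropped. Moreover, $\nabla h_k(x)$ is supported on the set $I(x)$ consisting of the coordinate $t$ and the blocks $y_j$ with $|t-j|<4$. This set has at most $9W$ elements.

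**Lemma A.4 (Exact local similarity).** *In family (III), let $\gamma N\ge2000W^5$. With probability at least $1-KWM2^{-6W}$, on every ball of radius $w$ all but at most $\gamma N$ collaborators satisfy $\nabla^2\hat f_k\equiv\nabla^2\hat f_0$.*

*Proof.* We have $\hat f_0-\hat f_k=\frac1M\sum_{j,i,m}s_{ji}(1-\xi_m^{kji})P_{jim}$. Say that $k$ *uses* $(j,i,m)$ if $\xi_m^{kji}\ne1$. This has probability at most $W/M$, independently across $k$.

The Chernoff bound states that $\Pr(X\ge x)\le2^{-x}$ for binomial $X$ and $x\ge6\mathbb EX$. So, with the stated probability, every triple is used by at most $6(NW/M+W)$ collaborators.

On a ball of radius $w$, at most $6WD^3\le162W^4$ of the $P_{jim}$ are not affine. The number of collaborators using one of them is at most $972(NW^5/M+W^5)\le\gamma N$. ∎

**Oracles.** In each round, each oracle *fires* independently with probability $p$. It returns $\nabla G(x)$ if it does not fire, or if its user was assigned $h_k=0$. Otherwise it adds one of the following to $\nabla G(x)$.

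- A *masked* oracle, used by the collaborators in (III), picks a uniform coordinate $a\in I(x)$ and a sign $\varsigma\in\{\pm1\}$ with mean $\partial_ah_k(x)/b$. It adds $|I(x)|\,b\,\varsigma e_a/p$.
- An *open* oracle, used by user $0$ and by collaborators $1,\dots,n$ in (I), adds $\nabla h_k(x)/p$.

Both are unbiased. An open oracle has variance at most $C_2/p$ for a constant $C_2\ge1$, and no variance if $p=1$. By (7), a masked oracle has variance at most $81W^2b^2/p$. This is at most $\sigma_c^2/(p\sigma_0^2)$ for small $c_1$.

**Lemma A.5 (Slow progress).** *Put $\bar p=\min\{1,(n+1)p\}$ in (I), and $\bar p=p$ otherwise. If $11\bar pT<K$, the output of any $T$-round algorithm has $z_K\le1$ with probability at least*
$$\frac9{10}-\frac{NT}{W!}-2K\big((N+1)T+1\big)e^{-cW}.$$

*Proof.* Fix the algorithm's random seed, and treat its output as a query in round $T+1$.

**Windows.** Split the rounds into windows $1,2,\dots$. A window closes at the end of the first round in which an open oracle fires, or some masked oracle fires for the $W$-th time in that window.

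With probability at least $9/10$, open oracles fire in at most $10\bar pT$ rounds. The probability that some masked oracle fires $W$ times within $\lfloor1/p\rfloor$ consecutive rounds is at most $NT\binom{\lfloor1/p\rfloor}Wp^W\le NT/W!$. Outside that event, masked oracles close at most $pT$ windows. In total, fewer than $K$ windows then close. We condition on any firing pattern with this property, so the output lies in a window of index at most $K$.

**Censoring.** The formula for $G$ is that for $\Phi$, with $\phi(z_l)-z_l$ in place of $\phi(z_l)$ in the terms containing $\chi$. Define a *censored* run by making two changes in window $j$.

- In $G$, replace $\psi_l$ by $0$ and $\phi(z_l)-z_l$ by $2$, for all $l\ge j$. The result depends only on $s_1,\dots,s_{j-1}$.
- In every $h_k$, drop the stages after $j$.

Call a query in window $j$ *safe* if $|z_l|\le1/2$ for all $l\ge j$. Each $z_l$ is $1$-Lipschitz, so $|z_l|\le1$ within distance $1/2$ of a safe query. On that neighborhood $G$ is unchanged, and $H_{li}=0$ for $l>j$. By Lemma A.2(b), the corresponding $P_{lim}$ vanish near the query. We can therefore couple the true and censored runs so that they agree up to and including the first unsafe query.

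**Independence.** We claim that in the censored run, each query of window $j$ is independent of $(s_j,\dots,s_K)$. Condition on the signs and permutations of the stages before $j$. This fixes the oracles of earlier windows, the censored $G$, and the functions $P_{jim}$.

Before the round of the query, no open oracle has fired in window $j$, and each masked oracle has fired fewer than $W$ times in it. The query is determined by the earlier outcomes $(a,\varsigma)$ of the masked oracles. The probability of a given sequence of outcomes is a product of factors
$$\frac{1+\varsigma\,\partial_ah_k(x)/b}{2|I(x)|},$$
where $h_k$ is censored and $x$ is determined by the preceding outcomes. Factors from earlier windows are constants. A factor of collaborator $k$ in window $j$ is affine in the vectors $s_{ji}\xi^{kji}$, $1\le i\le W$.

The product therefore has degree at most $W$ in each vector $s_{ji}\xi^{kji}$, and it involves no later stage. Average over the independent permutations. Applying Lemma A.3 for each $k$ in turn shows that flipping any one sign $s_{ji}$ leaves the average unchanged. This proves the claim.

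**Conclusion.** Since $\|\rho\|\le A+3$, the claim and Hoeffding's inequality give $\Pr(|z_l|>1/2)\le2e^{-cW}$ for each query of window $j$ and each $l\ge j$. Take a union bound over $l$ and the $(N+1)T+1$ queries. If all are safe, the two runs agree and the output has $|z_K|\le1/2$. ∎

### A.4 Proof of Theorem 4.1

**The term $\sigma_0^2/\varepsilon^2$.** In dimension one, take $f_k=Lx^2/2$ for $k\ge1$ and $f_0=Lx^2/2\pm2\varepsilon x$. Give user $0$ Gaussian noise of variance $\sigma_0^2$. The two instances have disjoint $\varepsilon$-stationary sets, and their transcripts have KL divergence at most $8T\varepsilon^2/\sigma_0^2$. Pinsker's inequality gives
$$T^\star\ge c\sigma_0^2/\varepsilon^2.\tag{8}$$

**Rescaling.** For $0<\lambda\le L$, set
$$f_k(x)=\frac{4\varepsilon^2}\lambda\hat f_k\Big(\frac{\lambda x}{2\varepsilon}\Big),\qquad K=\Big\lfloor\frac{c\lambda F}{\varepsilon^2}\Big\rfloor,\qquad W=\lceil C\Lambda\rceil .$$
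Gradients and oracle answers are multiplied by $2\varepsilon$, and Hessians by $\lambda$. Suppose $K\ge1$. By Lemma A.1 and (5), the initial gap is at most $F$, and $\|\nabla f_0\|>\varepsilon$ whenever $z_K\le1$.

Below we always have $p\ge\varepsilon^2/\sigma_0^2$, and $M\le N$ in (III). So for $T<K/(11\bar p)$, the numbers $N,K,M,T$ are at most $e^\Lambda$. If the constant in $W$ is large, the $W$-dependent error terms in Lemmas A.4 and A.5 sum to at most $1/10$.

With the choices of $\lambda$ and $p$ below, it follows that with probability at least $4/5$ the instance is admissible and the algorithm fails. Hence some admissible instance makes the algorithm fail with probability at least $4/5$. This proves
$$T^\star\ge K/(11\bar p),\tag{9}$$
which is also trivially true if $K=0$.

**Family (I).** Take $\lambda=cL$ and $p=\min\{1,4C_2\varepsilon^2/\sigma_c^2\}$. Then A1 and A2 hold, and A3 holds because $n$ collaborators are copies of the target. Since $\varepsilon^2\le cLF$, we have $K\ge1$. By (9),
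$$T^\star\ge c\Big(\frac{LF}{\varepsilon^2}+\frac{LF\sigma_c^2}{n\varepsilon^4}\Big).\tag{10}$$
If $\sigma_0^2<4C_2\varepsilon^2$, then $\mathcal T\le CLF/\varepsilon^2$ and we are done. Otherwise take $p=4C_2\varepsilon^2/\sigma_0^2\le1$ in the other two families, so that A2 holds.

**Family (II).** If $\delta>0$, take $\lambda=c\delta$. Then A1 holds and every collaborator is globally $\delta$-similar. Adding (8) and (9) removes the floor in $K$ and gives $T^\star\ge c\delta F\sigma_0^2/\varepsilon^4$.

**Family (III).** If $\gamma N\ge2000W^5$, take
$$\lambda=\min\Big\{\frac{cL}{W^6M},\frac{2\varepsilon w}r\Big\}\ge cW^{-11}\gamma\min\Big\{L,\frac{\varepsilon\sigma_c}{r\sigma_0}\Big\}.\tag{11}$$
The first entry ensures A1, by (6). The second maps balls of radius $r$ into balls of radius $w$, so A3 holds on the event of Lemma A.4, even with $\delta=0$. By (8) and (9), $T^\star\ge c\lambda F\sigma_0^2/\varepsilon^4$. This is at least $c\Lambda^{-11}$ times (1).

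If $\gamma N<2000W^5$, the hypotheses leave the cases $\gamma=0$ and $\sigma_c=\sigma_0$. In the first, (1) vanishes. In the second, $\gamma L\le2000W^5L/n$, so (10) covers (1) up to a factor $C\Lambda^5$. Summing the bounds proves the theorem. ∎

### A.5 Proof of Theorem 5.1

We first treat the case $\gamma>0$ and $r>\varepsilon\sigma_c/(L\sigma_0)$.

**Accurate probes.** Suppose more than half of a list lies within distance $\alpha$ of a vector. Then Med lies within $3\alpha$ of that vector. Indeed, the ball of the winner has radius at most $2\alpha$ and contains a member of that majority.

Each minibatch mean in a probe is $\alpha/3$-accurate with probability at least $3/4$, by Chebyshev's inequality. By Hoeffding's inequality, $\|\hat g_k(x,\alpha)-\nabla f_k(x)\|\le\alpha$ except with probability $e^{-C'\Lambda}$, where $C'$ can be any constant. Probes of user $0$ matter only when $\gamma\ge1/2$, and then $\sigma_0=\sigma_c$.

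The bounds in (14) below show that there are at most $e^{C\Lambda}$ probes. We analyze an idealized run, in which every inaccurate estimate is replaced by the true gradient. It agrees with the real run with probability at least $9/10$.

**Faithful collaborators.** Call $k$ *faithful* to a path if $\|\nabla^2f_k-\nabla^2f_0\|\le\delta$ along it. A path of length at most $R$ is covered by $\lceil1/(4\gamma)\rceil$ balls of radius $r$. If $\gamma\ge1/4$, at least $n$ collaborators are therefore faithful. If $\gamma<1/4$, more than $N/2$ are.

So at least $n/2$ collaborators are always faithful, and a strict majority is faithful when $\gamma<1/2$. For each of them, $\nabla f_k-\nabla f_0$ changes by at most $\delta R\le u/J$ along the path.

**Bounding the anchor error.** Relays occur only if $J>1$, which forces $\sigma_c<\sigma_0$ and hence $\gamma<1/2$. Each $Y_l$ is then within $3(2\alpha_l+u/J)\le9\alpha_l$ of $\nabla f_0(a)-\nabla f_0(a^-)$.

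Given the past, the mean of (2) is $\mathbb EY_\nu$, so its bias is at most $9u/J$. Its $l$-th summand has variance at most $4^l(27\alpha_l)^2=729u^2/J$, including for $l=0$. After averaging $\nu+1$ copies, a relay has variance at most $729u^2/J$.

Fewer than $J$ relays follow each refresh, and their centered errors are martingale differences. Hence
$$\mathbb E\|v-\nabla f_0(a)\|\le u+9u+27u=37u.\tag{12}$$

**Bounding the bias within an epoch.** At an audit, write
$$\Delta=\nabla f_0(x)-\nabla f_0(a),\qquad e_k=\|\nabla f_k(x)-c_k-\Delta\|.$$
If $k$ is faithful to the path from $a$ to $x$, then $e_k\le2u$ and $\|d_k-\Delta\|\le3\alpha$. For either definition of $d_*$, we have $\|d_*-\Delta\|\le9\alpha$. So no faithful collaborator has been deleted, and $|S|\ge n/2$ at all times. Every survivor of the audit has $e_k\le22\alpha$.

Let $p_k$ be the probability, given the past, that this audit deletes $k\in S$. We claim that every survivor satisfies
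$$e_k^2\le484u^2(1+\mu p_k).$$
This is clear if $e_k\le22u$. Otherwise survival implies $e_k^2\le484\mu u^2$. Since $k$ is deleted whenever $U<e_k^2/(484\mu u^2)$, the claim follows.

Let $\tau$ be the fraction of $S$ that the audit deletes, and let $\bar\tau$ be its conditional mean. If $\tau\le1/2$, the average of $p_k$ over the survivors is at most $2\bar\tau$. If $\tau>1/2$, it is at most $1\le2\tau$. Over one epoch, $\prod(1-\tau)\ge1/N$, so $\sum\tau\le\ln N$. With $S$ taken after each audit, we obtain
$$\mathbb E\sum_{\text{steps}}\frac1{|S|}\sum_{k\in S}e_k^2\le484u^2(Q+4\mu\ln N)\le968u^2Q.\tag{13}$$

**Descent.** The fresh noise in $g$ has conditional variance at most $nu^2/|S|\le2u^2$. By (12), (13) and Jensen's inequality, the average of $\mathbb E\|g-\nabla f_0(x)\|$ over all steps is at most $37u+32u+2u=71u$.

As in Cutkosky and Mehta (2020), we use $\langle\nabla f_0,g/\|g\|\rangle\ge\|\nabla f_0\|-2\|g-\nabla f_0\|$. With smoothness, this gives
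$$f_0(x^+)\le f_0(x)-\eta\|\nabla f_0(x)\|+2\eta\|g-\nabla f_0(x)\|+L\eta^2/2,$$
which also holds when $g=0$. Summing, and using $\eta EQ\ge F/u$ and $L\eta\le u$, yields
$$\mathbb E\|\nabla f_0(\hat x)\|\le u+142u+u/2\le\varepsilon/10.$$

**Counting rounds.** We have $E\le2F/(uR)$ and
$$\frac1{RJ}\le4\Big(\frac{4\gamma\sigma_c}{r\sigma_0}+\frac\delta u+\frac uF\Big).$$
Hence $E/J\le C(1+\delta_{\rm eff}F/\varepsilon^2)$. Since $u\le\sigma_c$ and $J\le\sigma_0/\sigma_c$,
$$E\le\frac{EJ\sigma_c^2}{u^2}\le\frac{E\sigma_0^2}{Ju^2}\le C\mathcal T,\qquad EQ\le E+\frac{2LF}{u^2}.\tag{14}$$
Also $\nu\le C\Lambda$ and $\mathbb E\,\alpha^{-2}\le(1+\ln\max\{1,\mu\})/(\mu u^2)\le C\Lambda^2/(Qu^2)$. The expected costs are therefore as follows.

| Operation | Expected rounds, up to a constant |
|---|---|
| Refreshes | $(1+E/J)\,\sigma_0^2/u^2$ |
| Relays | $\Lambda^3EJ\sigma_c^2/u^2$ |
| Calibrations and audits | $\Lambda EQ+\Lambda^3E\sigma_c^2/u^2$ |
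| Steps | $EQ\,(1+\sigma_c^2/(nu^2))$ |

By (14), the total is at most $C\Lambda^3\mathcal T$. Stop the algorithm after ten times this many rounds. An inaccurate probe, early stopping and $\|\nabla f_0(\hat x)\|>\varepsilon$ each contribute failure probability at most $1/10$. So the algorithm succeeds with probability at least $7/10$.

**The averaging variant.** By A1 and A3, the average $\bar f=\frac1N\sum_{k\ge1}f_k$ satisfies $\|\nabla^2\bar f-\nabla^2f_0\|\le\delta+2\gamma L$ everywhere. In this regime, that is at most $2\delta_{\rm eff}$. Within an epoch,
$$\Big\|\nabla\bar f(x)-\tfrac1N\textstyle\sum_{k\ge1}c_k-\Delta\Big\|\le2u,$$
which replaces (13). Moreover $E\le C(1+\delta_{\rm eff}F/\varepsilon^2)$, so (14) holds with $J=1$. The rest of the proof is unchanged. ∎

### A.6 Proof of Corollary 5.3

Put $r_0=\sqrt{\varepsilon\sigma_c/(L_2\sigma_0)}$.

**Upper bound.** A collaborator with the target's Hessian at the center of a ball of radius $r_0$ is $L_2r_0$-similar on that ball. So A3 holds with radius $r_0$ and $\delta=\min\{2L,L_2r_0\}$. Theorem 5.1 then applies with $\delta_{\rm eff}\le3\min\{L,\sqrt{L_2\varepsilon\sigma_c/\sigma_0}\}$.

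**Lower bound.** The instances behind (8) satisfy the extra assumption. So does family (I) when all $N$ collaborators are copies of the target. These give the first two terms, which dominate the third if $\sigma_0^2<4C_2\varepsilon^2$.

Otherwise, build family (III) for a radius $r_1>0$. By (6) and (11),
$$\|\nabla^3(f_k-f_0)\|\le\frac{\lambda^2}{2\varepsilon}\cdot\frac{CW^7M^2}\ell\le\frac{CW^7\varepsilon\ell}{r_1^2}\le\frac{CW\varepsilon\sigma_c}{r_1^2\sigma_0}.$$
This is at most $L_2$ for $r_1=C\sqrt W\,r_0$. On the event of Lemma A.4, the instance also satisfies A3 with $\delta=r=0$. Substituting $r_1$ in (11) gives the third term, up to a power of $\Lambda$. ∎
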